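# Which Finite Probability Algebras Can Be Realized In The Theory Of Probabilistic Logic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Beddoes and Poole derived a general form for the finite totally ordered probability algebras of Aleliunas's Theory of Probabilistic Logic (TPL), and counted $2^{n-3}$ of size $n$. In this paper the assumption of a total order is removed and all finite TPL algebras are determined. The classification holds for every finite commutative monoid with an involution that obeys one consequence of TPL, called the exchange law; no order is assumed. Each such algebra is assembled in a unique way from the one-element and two-element algebras, by direct products and one layering construction. The number of TPL algebras of size $n$ is $\gamma\,2^{n/2}+O(n^2 2^{n/4})$, where $\gamma>0$ depends only on the parity of $n$. The totally ordered case is also sharpened: for $n\ge5$, exactly $2^{\lceil n/2\rceil-3}$ of the $2^{n-3}$ earlier algebras satisfy the TPL axioms.

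## 1 Introduction

An expert who describes uncertainty with a few words, such as "likely" and "unlikely", is working with a finite set of probability values. A system that reasons in the same vocabulary needs a product on these values, for conjunction, and an inverse, for negation. Its designer should know which choices of the two operations are coherent.

The *Theory of Probabilistic Logic* (TPL) [Aleliunas 88] makes this question precise. In the tradition of [Cox 46], it asks for a product rule and a negation rule but not for an addition, and it lets the values be partially ordered. Xiang, Beddoes and Poole [Xiang 89] studied the finite totally ordered case. They replaced the axioms by ten algebraic conditions, stating the equivalence without proof, and called a chain that satisfies these conditions a *legal FTOPA*. Their main theorem says that a legal FTOPA on $e_1>\dots>e_n$ is determined by its idempotent elements, which can be any set containing $e_1,e_{n-1},e_n$. This gives $2^{n-3}$ algebras.

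The product alone has since been studied in greater generality. The description of the chains is now part of the theory of smooth discrete t-norms [Mayor 93]. Finite BL-algebras are described by labelled forests [Di Nola 03], and there are extensions to other finite residuated lattices [Jipsen 09, Castiglioni 17]. Chains without division are counted in [Saki 26]. These results assume a chain or a residuated lattice, and they do not ask whether a conditional probability can take its values in the algebra. In the other direction, the failure of Cox's theorem for one fixed finite domain [Halpern 99] concerns a setting without the richness axioms of TPL. We know of no earlier classification of the finite TPL algebras.

This paper gives one. The results are as follows.

**R1** Finite commutative monoids with an involution that satisfy the exchange law are classified up to isomorphism (Theorem 1). Neither an order nor the absence of zero divisors is assumed.

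**R2** The finite TPL algebras, partially ordered ones included, are exactly those among them with no non-trivial zero (Theorem 2). For each of them we construct probability assignments that satisfy all the axioms.

**R3** A legal FTOPA of size $n$ is a TPL algebra iff its largest $\lfloor n/2\rfloor+1$ elements are idempotent (Corollary 1). The theorem of [Xiang 89] thus stands as a description of the ten conditions, but those conditions are weaker than TPL.

**R4** The TPL algebras of each size are counted, by an exact recursion and asymptotically (Corollary 2).

Several ingredients have known ancestors. The exchange law is a division-free form of Cox's functional equation for negation, and of the change of coefficients in barycentric associativity [Stone 49]. The layering construction is an ordinal sum [Clifford 54] with a mirror image attached. It was suggested by the forests of [Di Nola 03] and the twist construction of [Kalman 58]. The assignments refine the ranking functions of [Spohn 88, Goldszmidt 92].

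## 2 Finite probability algebras

### 2.1 The algebra of probability values

We write $pq$ for $p*q$ and $p'$ for $i[p]$. Let $\mathcal L$ be the free Boolean algebra on a countably infinite set of primitive propositions, with bounds $\bot$ and $\top$.

Let $P$ be a partially ordered set with an order preserving product $*$ and an order reversing map $i$. We call $(P,\le,*,i)$ a *TPL algebra* if some family $F$ of functions $f:\mathcal L\times\mathcal L\to P$ satisfies the axioms below. The numbering is that of [Aleliunas 88], whose axioms 1–3 describe the setting just given. We abbreviate $f(X|\top)$ to $f(X)$.

For every $f\in F$ and all $X,Y,Z\in\mathcal L$:

4. $f(X|\bot)=f(X|X)$.
5. $f(X\&Y|Y)=f(X|Y)\le f(Y|Y)$.
6. $f(X|X)$ does not depend on $f$.
7. $f(\overline X|Z)=f(X|Z)'$ if $Z\ne\bot$.
8. $f(X\&Y|Z)=f(X|Y\&Z)*f(Y|Z)$. If this value is $f(\overline Z|Z)$, so is one of the two factors.
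9. If $f(X|Z)\le f(X|\overline Z)$, then $f(X|Z)\le f(X)\le f(X|\overline Z)$.

For distinct primitive $A,B,C$ and all $a,b,c\in P$, each of the following holds for some $f\in F$:

10. $f(A)=a$, $f(B|A)=b$ and $f(C|A\&B)=c$.
11. $f(A|B)=f(A|\overline B)=a$ and $f(B|A)=f(B|\overline A)=b$.
12. $f(A)=a$ and $f(A\&B)=b$, provided $b\le a$.

**Definition 1** *An* exchange algebra *is a finite commutative monoid $(P,*,1)$ with a map $p\mapsto p'$ such that $p''=p$ and the* exchange law *holds:*

$$(\forall a,b\in P)(\exists u\in P)\qquad ab'=u\,(ab)'\quad\text{and}\quad a'=u'\,(ab)'.\tag{E}$$

*We put $0=1'$, and write $p\preceq q$ if $p=rq$ for some $r$.*

**Proposition 1** *A finite TPL algebra is an exchange algebra. Its order is $\preceq$, and it has no non-trivial zero: $pq=0$ implies $p=0$ or $q=0$.*

Proof:

Axioms 4 and 5 give $f(X|X)=f(X|\bot)=f(\bot|\bot)$. By axiom 6 this is a constant, which we call $1$. By axiom 5, $f(\top|Y)=1$ for all $Y$. Every value has the form $f(A)$, so axioms 5, 7 and 8 give $a\le1$, $a''=a$ and $1a=a1=a$.

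Expanding $f(C\&B\&A)$ in two ways under axiom 10 gives $c(ba)=(cb)a$. Under axiom 11, axiom 9 gives $f(A)=a$ and $f(B)=b$, so $ab=f(A\&B)=ba$. We have $rq\le1q=q$, and conversely $b\le a$ implies $b=f(B|A)*a$ under axiom 12. Axioms 8 and 10 exclude a non-trivial zero.

Finally let $f(A)=a$ and $f(B|A)=b$. Put $D=\overline{A\&B}$ and $u=f(A|D)$. Then $f(D)=(ab)'$. Since $A\&D=A\&\overline B$ and $\overline A\&D=\overline A$, axioms 7 and 8 give (E). □

Everything here except (E) is among the ten conditions of [Xiang 89], where it is credited to Aleliunas. The law (E) does not follow from those conditions. Consider the legal FTOPA $M_{4,3}$, in which every product of two elements of $\{e_2,e_3\}$ is $e_3$, and $e_2'=e_3$. For $a=e_3$ and $b=e_2$, (E) asks for $ue_2=e_3$ and $u'e_2=e_2$. The second equation forces $u=0$, and then the first fails.

Without (E), dropping the total order admits a very large class. Take a symmetric Latin square $\Lambda$ of order $k$, and elements $a_1,\dots,a_k,b_1,\dots,b_k,z$. Put $a_ia_j=b_{\Lambda(i,j)}$ and let all other products be $z$. Adjoin an identity $e$, then a new $1$ and $0$, and put $a_i'=b_i$ and $e'=z$. With the order $\preceq$, the ten conditions hold. For $k=2r$, any Latin square of order $r$ can be the off-diagonal block of $\Lambda$, and there are at least $1!\,2!\cdots r!$ of those [Hall 48]. So there are $n^{\Omega(n^2)}$ non-isomorphic examples of size $n=4r+4$.

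### 2.2 Layered algebras

Let $\mathbf 1$ be the one-element algebra and $\mathbf 2$ the two-element Boolean algebra.

**Definition 2** *Let $R$ be a commutative monoid with an involution, and let $k\ge1$. The algebra $W_k(R)$ consists of $R$ and $2k$ new elements, arranged as*

$$U_k<\dots<U_1<R<L_1<\dots<L_k .$$

*The operations of $R$ are kept, and the inverse interchanges $U_j$ and $L_j$. We put*

$$U_i*U_j=U_{\min(i+j,\,k)},$$

*and every remaining product is the smaller of its two factors.*

*An algebra is* layered *if, up to isomorphism, it is obtained from $\mathbf 1$ and $\mathbf 2$ by finitely many direct products and constructions $W_k$.*

One may read $U_j$ and $L_j$ as "unlikely" and "likely" to degree $j$. The product of $W_k(R)$ is associative, because in any product only the factors from the lowest occurring block among $\{U_1,\dots,U_k\},R,\{L_1\},\dots,\{L_k\}$ matter. Its identity is $L_k$ and its zero is $U_k$.

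By induction, $\preceq$ is a distributive lattice order on every layered algebra, and the inverse reverses it. In $W_k(R)$ it is the displayed order, with the order of $R$ in the middle. We denote it by $\le$.

Layered algebras carry independent propositions with arbitrary values. Let $\Omega=\{0,1,2,\dots\}$, and let $A_j$ be the set of numbers whose $j$-th binary digit is 1.

**Proposition 2** *Let $P$ be layered and $a_1,\dots,a_N\in P$. There are values $\pi(A|C)\in P$, for $A,C\subseteq\Omega$ with $C\neq\emptyset$, such that:*

- *(A1) $\pi(A|C)=\pi(A\cap C|C)$ and $\pi(C|C)=1$.*
- *(A2) $\pi(\overline A|C)=\pi(A|C)'$.*
- *(A3) $\pi(A\cap B|C)=\pi(A|B\cap C)*\pi(B|C)$ if $B\cap C\ne\emptyset$.*
- *(A4) If $t\le\pi(A|C)$ and $t\le\pi(A|D)$, then $t\le\pi(A|C\cup D)$.*
- *(A5) $\pi(A_j|C)=a_j$ if $j\le N$ and $C$ is invariant under flipping digit $j$.*

*In particular, every layered algebra is an exchange algebra.*

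Proof:

The last statement follows from the others by the computation that ends the proof of Proposition 1, with $A=A_1$ and $B=A_2$. We construct $\pi$ by induction. The algebra $\mathbf 1$ is trivial, and direct products are handled coordinatewise.

(1) Let $P=\mathbf 2$. Let $x_0$ have the digits $a_1,\dots,a_N,0,0,\dots$, and well-order $\Omega$ by the value of $x\ \mathrm{xor}\ x_0$. Put $\pi(A|C)=1$ iff the first element of $C$ is in $A$. Then (A1)–(A4) are immediate. For (A5), if digit $j$ of the first element of $C$ differed from $a_j$, flipping it would give an earlier element of $C$.

(2) Let $P=W_k(R)$. Let $\rho$ be an $R$-valued assignment for the list obtained by replacing each $a_j\notin R$ by $1_R$. Put $\kappa_j(x)=d$ if $a_j=U_d$ and $x\in A_j$, or if $a_j=L_d$ and $x\notin A_j$. Put $\kappa_j(x)=0$ otherwise. The *rank* of $x$ is $\kappa(x)=\sum_{j\le N}\kappa_j(x)$.

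Let $\kappa(C)$ be the least rank in $C$, with $\kappa(\emptyset)=\infty$, and let $C^\circ$ be the set of elements of $C$ of that rank. Read $U_d,L_d$ as $U_k,L_k$ when $k<d\le\infty$. With $d=\kappa(A\cap C)-\kappa(\overline A\cap C)$, define

$$\pi(A|C)=\begin{cases}U_d&\text{if }d>0\\ \rho(A|C^\circ)&\text{if }d=0\\ L_{-d}&\text{if }d<0.\end{cases}$$

Properties (A1) and (A2) are clear.

For (A3) we may assume $A\subseteq B\subseteq C$. Let $\alpha,\beta,\gamma$ be the ranks of $A$, $B\setminus A$ and $C\setminus B$. There are three cases.

- Suppose $\alpha>\kappa(C)$. The left side is $U_d$ with $d=(\alpha-\kappa(B))+(\kappa(B)-\kappa(C))$. If a summand is positive, the corresponding factor on the right is the $U$ with that index. If it is zero, the factor is not a $U$ and acts as the identity on every $U$. So the two sides agree.
- Suppose $\alpha<\beta$ and $\alpha<\gamma$. The equation reads $L_{\min(\beta,\gamma)-\alpha}=L_{\beta-\alpha}L_{\gamma-\alpha}$, which is true.
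- Suppose $\alpha=\min(\beta,\gamma)$. Then $B^\circ=B\cap C^\circ$, and the left side is $\rho(A|B^\circ)\rho(B|C^\circ)$. If $\beta=\alpha$, then $\pi(A|B)=\rho(A|B^\circ)$. If $\beta>\alpha$, then $\pi(A|B)$ is an $L$ and $\rho(A|B^\circ)=1_R$. The same holds for $\gamma$ and the second factor. At most one factor is an $L$, and it acts on $R$ as $1_R$ does.

For (A4), the case $t=U_k$ is trivial. For $t=U_j$ with $j<k$, and for $t=L_j$, the relation $t\le\pi(A|C)$ means, respectively,

$$\kappa(A\cap C)\le\kappa(\overline A\cap C)+j,\qquad \kappa(A\cap C)+j\le\kappa(\overline A\cap C).$$

These inequalities pass from $C$ and $D$ to $C\cup D$ by taking minima. For $t\in R$, the relation means that $A$ meets $C^\circ$ and $t\le\rho(A|C^\circ)$. This also passes to the union, since $(C\cup D)^\circ$ is $C^\circ$, $D^\circ$ or $C^\circ\cup D^\circ$.

For (A5), flipping digit $j$ maps $\overline{A_j}\cap C$ onto $A_j\cap C$. It adds $d$ to each rank if $a_j=U_d$, and subtracts $d$ if $a_j=L_d$. If $a_j\in R$ it preserves ranks, so $C^\circ$ is invariant and (A5) for $\rho$ applies. □

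### 2.3 Mathematical structure

We now prove that there are no other exchange algebras. Write

$$s\in p+q\quad\text{if}\quad p=us\ \text{ and }\ q=u's\ \text{ for some }u.$$

This says that a proposition of value $s$ can be divided into two cases of values $p$ and $q$. The relation is symmetric in $p$ and $q$, and (E) reads $(ab)'\in ab'+a'$. Every exchange algebra obeys two rules:

- **(S1)** If $s\in p+q$, then $ts\in tp+tq$ for all $t$.
- **(S2)** If $s\in p+q$, there is $v\preceq s$ with $q=vp'$ and $s'=v'p'$.

The first is clear. For the second, let $p=us$ and $q=u's$, and apply (E) to $a=s$, $b=u$ to get the two equations. They show that $p\preceq s$ always implies $s'\preceq p'$, so the inverse reverses $\preceq$. Now $s'\preceq v'$ gives $v\preceq s$.

Call an exchange algebra *reduced* if $\preceq$ is antisymmetric. **In Lemmas 1–4, $P$ is a reduced exchange algebra**, and we write $\le$ for $\preceq$. Lemma 5 will remove this restriction.

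In $P$ the product is order preserving, $1$ is the largest element, and $0$ is the smallest. If $e$ is idempotent, then $ep$ is the greatest lower bound of $e$ and $p$. The powers of any $p$ decrease to an idempotent $p^\omega$, and $p$ is *nilpotent* if $p^\omega=0$. Taking $p=0$ in (S2), and then using (E), gives a third rule:

- **(S3)** If $s\in0+q$, then $s=q$. If $ab'=0$, then $ab=a$.

Call $x$ *low* if $x\in x+x$, that is, if $ux=u'x=x$ for some $u$. The element $0$ is low, and by (S1) so is anything below a low element. Every low $x$ lies below a low idempotent, namely $(uu')^\omega$. The symbol $\vee$ denotes a least upper bound in $P$.

**Lemma 1** *Let $x$ and $y$ be low.*

- *(a) $x'$ is idempotent and $x\le x'$.*
- *(b) If $s\in x+q$ and $x\le s'$, then $s=x\vee q$.*
- *(c) If $x\in p+q$, then $x=p\vee q$.*
- *(d) $x\vee y$ exists and is low, and $x\vee y\in x+y$. Also $t(x\vee y)=tx\vee ty$ for all $t$.*

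Proof:

(a) By (S2) there is $v\le x$ with $x=vx'$ and $x'=v'x'$. The first equation gives $x\le x'$ and $x\le v$. So $v=x$, and the second equation becomes $x'=x'x'$.

(b) By (S2) there is $v\le s\le x'$ with $q=vx'$ and $s'=v'x'$. As $x'$ is idempotent, $q=v$. Thus $s'=q'x'$ is the greatest lower bound of $q'$ and $x'$. Now take inverses.

(c) The element $p$ is low and $p\le x\le x'$, so (b) applies.

(d) Choose low idempotents $e\ge x$ and $g\ge y$. By (E), $(e'g')'\in e'g+e$. Since $g\le(e'g')'$, multiplying by $g$ gives $g\in e'g+eg$. By (c) and $e\le e'$, we get $g=e'g$. Hence $y\le g\le e'\le x'$, and so also $x\le y'$.

Put $s=(x'y')'$. By (a), $s=x\vee y$ and $s'$ is idempotent. By (E), $s\in x'y+x=y+x$. Both $x$ and $y$ lie below both $x'$ and $y'$, so $s\le s'$. Now (E) with $a=b=s'$ gives $s\in s's+s=s+s$, so $s$ is low. Finally $ts$ is low and $ts\in tx+ty$, so $ts=tx\vee ty$ by (c). □

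**Lemma 2** *If $w$ is minimal among the elements that are not low, then $ww'<w$ and $w$ is idempotent. Consequently every nilpotent element is low.*

Proof:

Suppose $ww'=w$, so that $w\le w'$. By (E), the element $s=(w'w')'$ satisfies $s\in w+w$, say $w=ts=t's$. Put $p=tt's$. Then $p=tw=t'w$, so $w\in p+p$. As $w$ is not low, $p<w$, and so $p$ is low. Since $p\le w'$, Lemma 1(b) gives $w=p$, a contradiction.

Thus $ww'<w$, and $ww'$ is low. From $w\in ww'+ww$ and Lemma 1(b) we get $w=ww'\vee ww$. If $ww<w$, then $w$ is low by Lemma 1(d). Hence $ww=w$.

Any element that is not low lies above such a non-zero idempotent $w$, so it is not nilpotent. □

The next two lemmas produce the two constructions of Definition 2.

**Lemma 3** *If $aa'=0$, then $P\cong aP\times a'P$. Here $aP$ has identity $a$ and inverse $x\mapsto ax'$, and similarly for $a'P$. Both factors are reduced exchange algebras.*

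Proof:

By (S3), $a$ and $a'$ are idempotent. Multiplying $(ax)'\in ax'+a'$ by $a$ and using (S3) gives

$$a(ax)'=ax'.\tag{1}$$

So $x\mapsto ax$ preserves product and inverse, and its image $aP$ is an exchange algebra. It is reduced because $P$ is. The same holds for $a'P$. It remains to show that $x\mapsto(ax,a'x)$ is bijective.

Let $p\le a$ and $q\le a'$, and put $y=(p'q')'$. We have $aq'=a$ and $a'p'=a'$. Using (1) twice,

$$ay=a(ap'q')'=a(ap')'=ap=p.$$

Likewise $a'y=q$, so the map is onto.

Suppose also that $ax=p$ and $a'x=q$. Then $x\in p+q$, so there is $v$ with $q=vp'$ and $x'=v'p'$. Now $a'v=a'p'v=q$, so $v\in q+av$. By (S2) there is $w$ with $av=wq'$ and $v'=w'q'$. Therefore

$$x'=w'q'p'=y'w',\qquad y'w=p'q'w=avp'=aq=0.$$

By (S3), $y'w'=y'$. Hence $x=y$. □

**Lemma 4** *Suppose $|P|\ge3$, and $aa'=0$ only for $a\in\{0,1\}$. Then $P\cong W_k(R)$ for some $k\ge1$ and some reduced exchange algebra $R$.*

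Proof:

(1) Every atom (minimal non-zero element) $z$ is low. Otherwise Lemma 2 gives $zz'=0$, so $z=1$ and $|P|=2$. Hence non-zero low idempotents exist. Let $\varepsilon$ be a minimal one.

(2) We show that $\varepsilon z=z$ for every atom $z$. Let $\delta$ be the least upper bound of the low elements $x$ with $\varepsilon x=0$. By Lemma 1(d), $\delta$ is low, $\varepsilon\delta=0$, and there is $u$ with

$$\varepsilon=u(\varepsilon\vee\delta),\qquad\delta=u'(\varepsilon\vee\delta).$$

Multiplying the second equation by $\varepsilon$ gives $u'\varepsilon=0$. The first gives $u\delta\le\varepsilon$, so $u\delta=\varepsilon u\delta=0$.

If $b'\varepsilon=c'\varepsilon=0$, then (E) and (S1) give $(bc)'\varepsilon\in0+0$, so $(bc)'\varepsilon=0$. The idempotent $a=u^\omega$ therefore satisfies $a'\varepsilon=0$ and $a\delta=0$.

An atom $z\le aa'$ would satisfy $\varepsilon z=0$, hence $z\le\delta$, hence $z=az=0$. So $aa'=0$. As $a'\varepsilon=0$, we must have $a=1$, and then $\delta=0$. Thus $\varepsilon z\ne0$ for every atom $z$, as required.

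(3) A non-zero idempotent $e$ lies above an atom $z$, and $e\varepsilon z=z$. So $e\varepsilon$ is a non-zero low idempotent below $\varepsilon$, and minimality gives $e\ge\varepsilon$. Applying this to $x^\omega$, we see that every $x$ is either nilpotent or at least $\varepsilon$.

(4) Let $x,y$ be low, put $s=x\vee y$, and write $x=vs$ and $y=v's$. From $s=vs\vee y$ and Lemma 1(d), we get $s=v^ms\vee y$ for all $m\ge1$. So $x\le y$ if $v$ is nilpotent. We use this twice.

First let $x$ be nilpotent, hence low, and let $y=\varepsilon$. If $v\ge\varepsilon$, then $x=vs\ge\varepsilon$, which is false. So $v$ is nilpotent and $x<\varepsilon$.

Next let $x,y\le\varepsilon$. If $v\ge\varepsilon$, then $x=vs=s\ge y$. Otherwise $x\le y$.

Thus the nilpotent elements form a chain $0=U_k<\dots<U_1<\varepsilon$, and all other elements are at least $\varepsilon$.

(5) If $r\ge\varepsilon$, then $rU_j=U_j$. For $j<k$ write $U_{j+1}=rU_j$. Then $r\le U_1$, so

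$$U_{j+1}\le U_1U_j<U_j,$$

the last step because $U_1$ is nilpotent and $U_j\neq0$. Hence $U_j=U_1^{\,j}$, and $U_iU_j=U_{\min(i+j,k)}$.

(6) By Lemma 1(a), the elements $\varepsilon'$ and $L_j=U_j'$ are idempotent, and $\varepsilon\le\varepsilon'<L_1<\dots<L_k$. The elements other than the $U_j$ and $L_j$ form the interval $R=[\varepsilon,\varepsilon']$. It is closed under product and inverse, and has identity $\varepsilon'$.

For $a,b\in R$, a witness $u$ of (E) satisfies $u\ge ab'\ge\varepsilon$ and $u'\ge a'\ge\varepsilon$, so $u\in R$. Thus $R$ is a reduced exchange algebra. Each $L_j$ acts as the identity on the elements below it, and so $P=W_k(R)$. □

A reduced exchange algebra with at most two elements is $\mathbf 1$ or $\mathbf 2$. By Lemmas 3 and 4 and induction on the size, every reduced exchange algebra is therefore layered.

**Lemma 5** *Every exchange algebra $P$ is reduced.*

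Proof:

Write $p\sim q$ if $p\preceq q\preceq p$. This relation respects product and inverse. The quotient $\bar P$ is a reduced exchange algebra, hence layered. In a layered algebra every element $aa'$ is low. This follows by induction: in $W_k(R)$ we have $U_jL_j=U_j$, and any $u\in R$ shows that $U_j$ is low.

We use the standard fact that, in a commutative monoid, the class of an idempotent $e$ is a group with identity $e$.

(1) We show that $p'$ is idempotent whenever the class $J$ of $p$ is low in $\bar P$. By Lemma 1(a), the class $G=J'$ is closed under products, so it contains an idempotent $e$ and is a group. Also $J\le G$, so $ex=x$ for $x\in J$. By (E), $e'\in ee'+e'=e'+e'$. Every $x\in J$ is a multiple of $e'$, so $x\in x+x$.

Let $x,y\in J$ and $x\in x+y$. By (S2) there is $v\preceq x$ with $y=vx'$ and $x'=v'x'$. Then $v\in J$ and $v'\in G$, and cancellation in $G$ gives $v'=e$. So $y=e'x'$. Since $y=x$ is one possibility, we have shown that, for $x,y\in J$,

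$$x=e'x',\qquad\text{and}\qquad x\in x+y\ \text{ implies }\ y=x.$$

For $g\in G$, the first fact gives $gg'=e'g^2=(g^2)'$. So (E) reads $(g^2)'\in(g^2)'+g'$, and the second fact gives $g^2=g$. Hence $G=\{e\}$ and $p'=e$.

(2) Let $e$ be any idempotent and $g\sim e$. We show that $g=e$. Put $p=eg'$. Since $p\sim ee'$, its class is low, and $p'$ is idempotent by (1). From $p\preceq g$ and $p\preceq e'$ we get $g'\preceq p'$ and $e\preceq p'$.

By (E), $g'=(eg)'\in p+e'$. So there is $v\preceq g'$ with $e'=vp'$ and $g=v'p'$. As $v\preceq p'$, we have $v=vp'=e'$. Then $g=ep'=e$.

(3) Let $p=rq$ and $q=tp$, and let $e$ be an idempotent power of $tr$. Then $eq=q$ and $re\sim e$. By (2), $re=e$, and so $p=req=eq=q$. □

**Theorem 1** *A finite commutative monoid with an involution satisfies the exchange law iff it is layered. Every such algebra is a direct product, possibly empty, of factors of the forms $\mathbf 2$ and $W_k(R)$ with $R$ layered. The factors are unique up to order and isomorphism, and $W_k(R)$ determines $k$ and the isomorphism type of $R$.*

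Proof:

The equivalence follows from Proposition 2 and Lemmas 3–5. The existence of the factorization follows from Definition 2.

In $\mathbf 2$ and in $W_k(R)$, the equation $aa'=0$ has only the solutions $0$ and $1$. In a product $P$ of such factors, its minimal non-zero solutions $a$ are therefore the unit vectors, and the factors are recovered as the algebras $aP$.

In $W_k(R)$, the element $\varepsilon=0_R$ is the least non-zero idempotent. There are $k$ elements strictly below it, and $R=[\varepsilon,\varepsilon']$. □

## 3 The finite models of TPL

### 3.1 General form

**Theorem 2** *A finite structure $(P,\le,*,i)$ with at least two elements is a TPL algebra iff it is isomorphic to $\mathbf 2$, or to $W_1(R)$ for a layered algebra $R$. The algebra $R$ is unique up to isomorphism.*

Proof:

A product of two algebras with more than one element has the non-trivial zero $(1,0)(0,1)=0$. For $k\ge2$, the algebra $W_k(R)$ has the non-trivial zero $U_1U_{k-1}=0$. Necessity and uniqueness now follow from Proposition 1 and Theorem 1.

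Conversely, $\mathbf 2$ and $W_1(R)$ have no non-trivial zero. Enumerate the primitive propositions and interpret the $j$-th as $A_j$. Every sentence other than $\bot$ becomes a non-empty subset of $\Omega$. Given $\pi$ from Proposition 2, put $f(X|Y)=\pi(X|Y)$ for $Y\ne\bot$, and $f(X|\bot)=1$. Let $F$ consist of all these functions, over all enumerations and all lists $a_1,\dots,a_N$.

Axioms 4–7 follow from (A1) and (A2). The equation in axiom 8 is (A3) when $Y\&Z\ne\bot$. It reads $0=1*0$ when $Y\&Z=\bot\ne Z$, and $1=1*1$ when $Z=\bot$. The second clause of axiom 8 is trivial for $Z=\bot$, and otherwise follows from the absence of a non-trivial zero.

Axiom 9 is trivial if $Z$ is $\bot$ or $\top$. Otherwise it follows from (A4), applied to $X$ and to $\overline X$.

For the last three axioms, enumerate $A,B,C$ first. By (A5), the list $a,b,c$ gives axioms 10 and 11. The list $a,r$, where $b=ra$, gives axiom 12. □

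### 3.2 The number of models

**Corollary 1** *A legal FTOPA of size $n\ge3$ is a TPL algebra iff $e_j$ is idempotent for all $j\le\lfloor n/2\rfloor+1$. There is one such algebra for each of $n=3,4$, and there are $2^{\lceil n/2\rceil-3}$ for $n\ge5$.*

Proof:

A product of two algebras with more than one element is not a chain. So the totally ordered TPL algebras of size $n$ are

$$W_1(W_{k_1}(\cdots W_{k_m}(R_0)\cdots)),\qquad k_1+\dots+k_m=\lceil n/2\rceil-2,$$

where $R_0=\mathbf 1$ for odd $n$ and $R_0=\mathbf 2$ for even $n$. Counting compositions gives the stated numbers.

In such an algebra, the $L$'s and the elements of $R_0$ are $e_1,\dots,e_{\lfloor n/2\rfloor+1}$, and all are idempotent. The other idempotents are the lowest elements of the blocks of $U$'s. Every set containing $e_1,\dots,e_{\lfloor n/2\rfloor+1},e_{n-1},e_n$ arises in this way. By [Xiang 89, Theorem 1], a legal FTOPA is determined by its idempotents. □

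**Corollary 2** *The number of TPL algebras of size $n\ge3$, up to isomorphism, is $c(n-2)$. Here $c$ is determined by $c(1)=t(2)=1$, the recursion*

$$t(s)=\sum_{1\le k<s/2}c(s-2k)\qquad(s\ge3),$$

*and the identity of formal Dirichlet series*

$$\sum_{s\ge1}c(s)s^{-z}=\prod_{s\ge2}(1-s^{-z})^{-t(s)}.$$

*This number is $\gamma\,2^{n/2}+O(n^22^{n/4})$, where $\gamma>0$ depends only on the parity of $n$.*

Proof:

Let $c(s)$ count the layered algebras of size $s$, and $t(s)$ those with exactly one factor. The exact formulas restate Theorems 1 and 2.

For $s\ge3$ put $d(s)=c(s)-t(s)$. Then

$$t(s+2)=2t(s)+d(s),\qquad 0\le d(s)\le\sum_{ab=s,\ 2\le a\le b}c(a)c(b).\tag{2}$$

The sum has at most $\sqrt s-1$ terms, and in each of them $a+b\le s/2+2$.

First, $c(s)\le2^{s-2}$ for $s\ge2$. This holds for $s=2,3$. For $s\ge4$, induction gives

$$t(s)\le1+2^{s-2}/3,\qquad d(s)\le(\sqrt s-1)2^{s/2-2}\le2^{s-4},$$

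and these add up to at most $2^{s-2}$.

Putting $d(s)=O(\sqrt s\,2^{s/2})$ into the recurrence in (2) gives $c(s)=O(s^{3/2}2^{s/2})$. Putting this into the inequality in (2) gives $d(s)=O(s^22^{s/4})$. Hence, on each parity class, $t(s)2^{-s/2}$ is non-decreasing for $s\ge3$ and converges to a positive limit with error $O(s^22^{-s/4})$. The estimate for $c=t+d$ follows. □

| size $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| legal FTOPAs | 1 | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 |
| totally ordered TPL algebras | 1 | 1 | 1 | 1 | 2 | 2 | 4 | 4 | 8 | 8 |
| all TPL algebras | 1 | 1 | 1 | 2 | 2 | 4 | 4 | 9 | 9 | 18 |

*Table 1*

## 4 Can a partial order help?

Two defects of finite chains are identified in [Xiang 89]. A quotient may ignore its denominator (*denominator-indifference*), and it may have many values (*ambiguity-generation*). The authors suggest that the total order is not to blame. The following proposition supports this.

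Let $p/q=\{r: rq=p\}$. As in their paper, the *amount of ambiguity* is the sum of $|p/q|-1$ over all $p\le q$ with $q\ne0$.

**Proposition 3** *Let $P$ be a TPL algebra of finite size $n\ge3$, with $I$ unordered pairs of incomparable elements.*

1. *If $q\ge q'$, then $q$ is idempotent, and $p\in p/q$ for all $p\le q$.*
2. *The amount of ambiguity is $(n-1)(n-2)/2+I$.*

Proof:

(1) The first claim holds in $\mathbf 1$ and $\mathbf 2$, and is preserved by direct products. It is preserved by $W_k$, because there $q\ge q'$ forces $q\in R$ or $q=L_j$. The second claim follows from the first.

(2) For fixed $q$, the sets $p/q$ with $p\le q$ partition $P$. So $q$ contributes the number of elements $p$ with $p\not\le q$. Over all $q$, each comparable pair of distinct elements is counted once and each incomparable pair twice, for a total of $\binom n2+I$. Omitting $q=0$ removes $n-1$. □

For chains, part 2 is the first formula of Proposition 5 in [Xiang 89]. Every finite TPL algebra that is not a chain is strictly more ambiguous than a chain of the same size.

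## 5 An example

All 32 legal FTOPAs of size 8 were tested in [Xiang 89] on a smoke-alarm problem. With the inference procedure used there, none showed unambiguously that smoke and alarm together support fire more strongly than either alone.

By Corollary 1, only two of the 32 are TPL algebras. One has the minimum as its product. The other is $W_1(W_2(\mathbf 2))$, whose product is the minimum except that $e_6e_6=e_7$. In this second algebra the axioms force the expected conclusion.

The knowledge base of that paper is as follows.

| proposition | condition | value |
|---|---|---|
| fire | none | $e_6$ |
| tampering | none | $e_6$ |
| smoke | fire | $e_2$ |
| smoke | no fire | $e_6$ |
| alarm | fire, tampering | $e_4$ |
| alarm | fire, no tampering | $e_2$ |
| alarm | no fire, tampering | $e_2$ |
| alarm | no fire, no tampering | $e_7$ |

*Table 2*

We make the usual network assumptions. The value of tampering is unchanged by conditioning on fire or its negation, and the two values of smoke are unchanged by also conditioning on alarm. Such an assignment exists by Proposition 2: take one independent proposition for each row, and let the parents of smoke and alarm select the row that applies.

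For exclusive $X$ and $Y$, not both absurd, axioms 7 and 8 give $f(X\vee Y)\in f(X)+f(Y)$. By (S2), each of $s\in e_6+e_6$ and $s\in e_7+e_6$ forces $s=e_6$. Multiplying along the network, and taking cases on tampering, we obtain:

| evidence $E$ | $f(\mathit{fire}\,\&\,E)$ | $f(\overline{\mathit{fire}}\,\&\,E)$ | $f(E)$ | $f(\mathit{fire}\mid E)$ |
|---|---|---|---|---|
| smoke | $e_6$ | $e_6$ | $e_6$ | $e_4$ or $e_5$ |
| alarm | $e_6$ | $e_6$ | $e_6$ | $e_4$ or $e_5$ |
| smoke and alarm | $e_6$ | $e_7$ | $e_6$ | $e_2$ or $e_3$ |

*Table 3*

The last column lists the $u$ that satisfy both $u*f(E)=f(\mathit{fire}\,\&\,E)$ and $u'*f(E)=f(\overline{\mathit{fire}}\,\&\,E)$. So in every assignment that fits the network, fire is strictly more probable given both observations than given either one. The gain comes from applying Bayes theorem to the hypothesis and to its negation together.

## 6 Conclusion

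The finite probability algebras of TPL have been determined without assuming a total order. One consequence of the axioms, the exchange law, is enough to force the structure, and every resulting algebra with no non-trivial zero satisfies the full theory. There are $\Theta(2^{n/2})$ models of size $n$, and the proportion that are chains stays bounded away from zero.

All these models are built from truncated order-of-magnitude scales by nesting and direct products. They can accumulate evidence among the unlikely values, as the example shows. In each of them, however, every value that is at least its own inverse is idempotent, and giving up the total order only increases the amount of ambiguity.
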